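# Facial Reduction in the Alternating Direction Method of Multipliers with Noisy Problem Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterates of the alternating direction method of multipliers certify strong infeasibility of a convex problem, but they need not reveal whether a feasible problem is strictly feasible. We show that they locate the minimal face of the constraint set when the cost vector and the right-hand side are perturbed in every iteration by independent nondegenerate Gaussian noise. The result holds for convex quadratic objectives and arbitrary closed convex constraint sets, provided that the solution set is nonempty and bounded. In probability, the dual iterate stays bounded on the minimal face and diverges at every other point of the set, at a rate that we determine up to constant factors. For a semidefinite constraint it is spectrally equivalent to an analytic center. Its eigenvalues associated with the $j$th facial reduction step grow at least like $k^{2^{-j}}$, and this bound is sharp. For a conic system whose cone has nonempty interior, one run on a homogenized problem asymptotically separates strict feasibility, weak feasibility, weak infeasibility, and strong infeasibility.

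## 1 Introduction

The alternating direction method of multipliers (ADMM) underlies several general-purpose solvers for quadratic and conic programs [OCPB16, SBG+20]. One of its strengths is that it reports failure in a verifiable way. Banjac, Goulart, Stellato, and Boyd [BGSB19] showed that the differences of successive iterates converge, and that a nonzero limit certifies strong primal or dual infeasibility. Their result was extended to arbitrary closed convex constraint sets in [BL21].

These limits do not describe problems on the border between feasibility and infeasibility. The dual differences vanish on the weakly infeasible problem in [BGSB19, §6.3]. If a problem has a primal-dual solution, the iterates converge whether or not it is strictly feasible. The authors in [LRY19] classify conic programs using three runs of Douglas-Rachford splitting, and recognize weak infeasibility by iterates that diverge while their differences vanish. Their classification places all problems with a primal-dual solution in one class.

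Borderline problems are usually treated by *facial reduction* [BW81], which replaces the constraint set by its smallest face containing all feasible points. For a semidefinite program (SDP) this may take many steps, and the least number needed is the *singularity degree* [Stu00]. The steps can be carried out by repeated calls to an interior-point method [PFA17]. The work closest to ours is [SWW17, SWW21], where a single log-determinant path is used to find the minimal face of an SDP, and the decay rates of its eigenvalues are related to the singularity degree. We know of no such result for a splitting method.

It is observed in [BGSB19, Rem. 6.1] that arbitrarily small changes of the data can push a borderline problem to either side. We ask what ADMM does when such a change is *drawn afresh in every iteration*, as when a solver works from noisy measurements. Noisy fixed-point iterations have been studied for their convergence with vanishing steps [BC24], their invariant measures [HLS23], and their privacy [FMTT18, CBB23]. Our interest is in the way they diverge. For gradient dynamics, noise is linked to interior-point methods through the Gibbs distribution [AH16], but no such distribution is available for ADMM.

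We show that Gaussian noise makes ADMM perform all facial reduction steps at once. Let $\mathcal Y_k$ be the set of vectors of norm at most $\sqrt k$ that satisfy the conditions for a primal infeasibility certificate with tolerance one. If the solution set is nonempty and bounded, then with high probability the $k$th dual iterate lies in a constant multiple of $\mathcal Y_k$. Moreover, it is nearly as large as this allows at all points of the constraint set simultaneously. No constraint qualification is needed, and the dual optimum need not be attained. The resulting tests are asymptotic, and the constants depend on the problem data and the noise.

Section 2 fixes notation, Section 3 describes the problem, and Section 4 presents the noisy algorithm. Section 5 proves the main result and applies it to SDPs and feasibility tests. Section 6 works out two examples, and Section 7 concludes.

## 2 Notation

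We write $\mathcal B$ for the closed Euclidean unit ball. For a nonempty, closed, and convex set $\mathcal C$, we denote its projection by $\Pi_{\mathcal C}$, its support function by $S_{\mathcal C}$, its recession cone by $\mathcal C^\infty$, and its normal cone at $z$ by $N_{\mathcal C}(z)$. The polar of a cone $\mathcal K$ is $\mathcal K^\circ$. Faces are defined as in [Roc70, §18]. The space $\mathbf S^N$ of symmetric matrices carries the trace inner product, and eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_N$.

The total variation distance between the laws of $X$ and $X'$ is $d_{\rm TV}(X,X')$. We write $X_k=O_{\mathbb P}(a_k)$ if the sequence $X_k/a_k$ is bounded in probability. We write $X_k\asymp_{\mathbb P}a_k$ if for every $\varepsilon>0$ there is a $\Lambda$ such that $\Lambda^{-1}a_k\le X_k\le\Lambda a_k$ with probability at least $1-\varepsilon$ for all large $k$.

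The letters $M$, $c$, and $\beta$ denote positive constants that may change from line to line. They may depend on the problem data, the algorithm parameters, the initial point, and the noise covariance, but not on $k$ or $\Lambda$.

## 3 Problem Description

We consider the problem

$$
\begin{array}{ll}\text{minimize}&\psi(x):=\tfrac12x^TPx+q^Tx\\ \text{subject to}&Ax\in\mathcal C,\end{array}\tag{1}
$$

where $P\in\mathbf S^n_+$, $A\in\mathbf R^{m\times n}$, and $\mathcal C\subseteq\mathbf R^m$ is nonempty, closed, and convex.

**Assumption 3.1.** The solution set of (1) is nonempty and bounded.

This holds for every feasible problem with $P\succ0$. The objects defined next do not depend on $\psi$, so feasibility is the only real restriction if one is free to choose the objective.

### 3.1 The Minimal Face

Suppose that (1) is feasible. Its *minimal face* $\mathcal F$ is the smallest face of $\mathcal C$ that contains $\mathcal C\cap\operatorname{ran}A$. It satisfies

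$$
\mathcal F=\{z\in\mathcal C:\ z+\lambda z'\in\operatorname{ran}A\text{ for some }\lambda\ge0,\ z'\in\mathcal C\}.\tag{2}
$$

Indeed, for $z$ in the right-hand side, the point $(z+\lambda z')/(1+\lambda)$ lies in $\mathcal F$, and hence so does $z$. Conversely, a relative interior point of $\mathcal C\cap\operatorname{ran}A$ lies in the relative interior of $\mathcal F$ [Roc70, Thms. 18.1–18.2]. A segment from $z\in\mathcal F$ to this point can therefore be prolonged within $\mathcal F$.

We call (1) *strictly feasible* if $\operatorname{ran}A$ meets the interior of $\mathcal C$.

### 3.2 Approximate Certificates

A certificate of strong infeasibility is a vector $y$ with $A^Ty=0$ and $S_{\mathcal C}(y)<0$. For $k\ge1$ we relax these conditions and define

$$
\mathcal Y_k:=\{y:\ \|A^Ty\|\le1,\ S_{\mathcal C}(y)\le1,\ \|y\|\le\sqrt k\},\qquad
g_k(z):=\max_{y\in\mathcal Y_k}\langle-y,z\rangle .
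$$

The sets $\mathcal Y_k$ are compact and convex, contain the origin, and increase with $k$.

**Proposition 3.1.** Suppose that (1) is feasible.

(i) If $z\in\mathcal F$, then $g_k(z)$ is bounded in $k$.

(ii) $g_k\to\infty$ uniformly on compact subsets of $\mathcal C\setminus\mathcal F$.

(iii) Let $z_0$ be an interior point of $\mathcal C$. If (1) is strictly feasible, then $\bigcup_k\mathcal Y_k$ is bounded. Otherwise $g_k(z_0)\ge c\sqrt k$.

*Proof.* (i): If $z+\lambda z'=Ax$ as in (2), then $\langle-y,z\rangle\le\lambda+\|x\|$ for $y\in\mathcal Y_k$.

(ii): Let $z\in\mathcal C$ and suppose that $g_k(z)\le t$ for all $k$, where $t>0$. By homogeneity,

$$
\langle-z,y\rangle\le t\big(\|A^Ty\|+\max\{0,S_{\mathcal C}(y)\}\big)\quad\text{for all }y .
$$

The right-hand side is the support function of the closed convex set $t(A\mathcal B+\mathcal D)$, where

$$
\mathcal D=\operatorname{cl}\operatorname{conv}(\mathcal C\cup\{0\})=\mathcal C^\infty\cup\bigcup_{0<\lambda\le1}\lambda\mathcal C .
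$$

Hence $z+tw\in\operatorname{ran}A$ for some $w\in\mathcal D$. If $w\in\lambda\mathcal C$, then $z\in\mathcal F$ by (2). If $w\in\mathcal C^\infty$, the same follows with $z'=z+2tw$. Thus $g_k\to\infty$ pointwise on $\mathcal C\setminus\mathcal F$. The divergence is uniform on compact sets because the $g_k$ are continuous and increase with $k$.

(iii): If $Ax+r\mathcal B\subseteq\mathcal C$ with $r>0$, then $r\|y\|\le1+\|x\|$ on $\mathcal Y_k$. If (1) is not strictly feasible, separation gives a unit vector $h$ with $A^Th=0$ and $S_{\mathcal C}(h)\le0$. Then $\sqrt k\,h\in\mathcal Y_k$ and $\langle h,z_0\rangle<0$. $\square$

The tolerance in $\mathcal Y_k$ is essential. Vectors with $A^Ty=0$ and $S_{\mathcal C}(y)\le0$ account for only the first facial reduction step.

## 4 ADMM with Noisy Data

Algorithm 1 is the method analyzed in [BGSB19], except that its linear system is solved with perturbed data. In iteration $k$ it sees the cost vector $q+\Delta q^k$ and the constraint $Ax-\Delta b^k\in\mathcal C$.

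> **Algorithm 1** ADMM for problem (1) with noisy data.
>
> **given** $x^0$, $z^0\in\mathcal C$, $y^0\in N_{\mathcal C}(z^0)$, and $\rho>0$, $\sigma>0$, $\alpha\in\,]0,2[$
>
> **for** $k=0,1,2,\dots$
>
> 1. $(\tilde x,\tilde z)\leftarrow\underset{A\tilde x-\tilde z=\Delta b^k}{\operatorname{argmin}}\ \psi(\tilde x)+\langle\Delta q^k,\tilde x\rangle+\frac\sigma2\|\tilde x-x^k\|^2+\frac\rho2\|\tilde z-z^k+\rho^{-1}y^k\|^2$
> 2. $x^{k+1}\leftarrow\alpha\tilde x+(1-\alpha)x^k$
> 3. $z^{k+1}\leftarrow\Pi_{\mathcal C}\big(\alpha\tilde z+(1-\alpha)z^k+\rho^{-1}y^k\big)$
> 4. $y^{k+1}\leftarrow y^k+\rho\big(\alpha\tilde z+(1-\alpha)z^k-z^{k+1}\big)$

**Assumption 4.1.** The initial point is deterministic. The vectors $(\Delta q^k,\Delta b^k)$ are independent and have a common centered Gaussian law with positive definite covariance.

The covariance may be arbitrarily small.

### 4.1 Reformulation as a Noisy Fixed-Point Iteration

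Passing to the variables $(\sqrt\sigma x,\sqrt\rho z,y/\sqrt\rho)$ and rescaling the data reduces Algorithm 1 to the case $\sigma=\rho=1$. This changes $\mathcal Y_k$ and $g_k$ only within constant factors and preserves $\langle y,z\rangle$. We therefore take $\sigma=\rho=1$ in the analysis of the iteration.

Let $p=n+m$. For $s=(x,v)\in\mathbf R^p$, put $z=\Pi_{\mathcal C}(v)$ and $y=v-z$. Define $\hat x=\hat x(s)$ and $e(s)=(e_1,e_2)$ by

$$
e_1=\hat x-x,\qquad e_2=A\hat x-z,\qquad P\hat x+q+A^Ty=-e_1-A^Te_2 .\tag{3}
$$

This is a linear system for $\hat x$ with matrix $P+I+A^TA$. Finally, let $T=\operatorname{Id}+\alpha e$.

**Fact 4.1.** The operator $T$ is nonexpansive. Under Assumption 4.1, the vectors $s^k=(x^k,z^k+y^k)$ satisfy

$$
s^{k+1}=Ts^k+\xi^k,\tag{4}
$$

where the $\xi^k$ are independent centered Gaussian vectors with a common covariance $\Sigma\succ0$.

*Proof.* $T$ is the Douglas-Rachford operator of [BGSB19, Fact 4.1], which is averaged for any closed convex $\mathcal C$. The noise adds $\eta=(P+I+A^TA)^{-1}(A^T\Delta b^k-\Delta q^k)$ to $\tilde x$ and $A\eta-\Delta b^k$ to $\tilde z$. Hence $\xi^k=\alpha(\eta,A\eta-\Delta b^k)$, which is an invertible linear function of $(\Delta q^k,\Delta b^k)$. $\square$

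The differences $s^{k+1}-s^k$ no longer converge, but the known certificates survive in averaged form. Let $(\delta x,\delta y)$ be the limit of $(x^k,y^k)/k$ for the noiseless algorithm [BGSB19, BL21].

**Proposition 4.1.** Under Assumption 4.1 alone, $(x^k,y^k)/k\to(\delta x,\delta y)$ almost surely.

*Proof.* By (4) and nonexpansiveness, $\|s^j-T^js^0\|^2+(k-j)\operatorname{tr}\Sigma$ is a nonnegative supermartingale for $0\le j\le k$. Hence $\max_{j\le k}\|s^j-T^js^0\|$ exceeds $k^{2/3}$ with probability at most $k^{-1/3}\operatorname{tr}\Sigma$. Apply the Borel-Cantelli lemma along $k=2^i$, and note that $(x,y)$ is a Lipschitz function of $s$. $\square$

The effects studied below occur at scales up to $\sqrt k$, which this limit does not see.

## 5 Asymptotic Behavior of Noisy ADMM

Assumptions 3.1 and 4.1 are in force in the following lemmas and propositions. Fix $k\ge1$, and let $J$ be uniform on $\{k,\dots,2k-1\}$ and independent of the noise. We first study $s^J$ and then transfer the conclusions to $s^k$. Define

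$$
\Omega_k:=\mathcal B+(\{0\}\times\mathcal Y_k)\subseteq\mathbf R^p,\qquad
\nu_k(h):=\frac{\|h\|}{\sqrt k}+\frac1k\sum_{j=0}^{2k-1}\mathbb E\,|\langle h,e(s^j)\rangle| .
$$

The norm $\nu_k$ is small in directions along which the iterates feel little drift.

**Lemma 5.1.** The following hold.

(i) $\mathbb E\|s^j-s^0\|^2\le Mj$ for all $j\ge0$.

(ii) For $\Lambda\geq 1$, with probability at least $1-M/\Lambda$ we have $\|(x^J,z^J)\|\le\Lambda$ and $y^J\in\Lambda\mathcal Y_k$, and hence $s^J\in\Lambda\Omega_k$.

(iii) $\nu_k(h)\le M$ for all $h\in\Omega_k-\Omega_k$.

*Proof.* Let $\bar x$ be feasible and put $\bar s=(\bar x,A\bar x)$. Since $s-\bar s=(\hat x-\bar x,A(\hat x-\bar x))-e+(0,y)$, equation (3) gives

$$
\langle s-\bar s,e\rangle=-\|e\|^2-\langle P\hat x+q,\hat x-\bar x\rangle-\langle y,z-A\bar x\rangle .
$$

By convexity of $\psi$,

$$
\|Ts-\bar s\|^2\le\|s-\bar s\|^2-\alpha(2-\alpha)\|e\|^2-2\alpha\big(\psi(\hat x)-\psi(\bar x)\big)-2\alpha\langle y,z-A\bar x\rangle .\tag{5}
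$$

Here $\langle y,z-A\bar x\rangle\ge0$ because $y\in N_{\mathcal C}(z)$, and $\|e\|\ge\operatorname{dist}(A\hat x,\mathcal C)$.

Consider the finite convex function $x\mapsto2\psi(x)+\frac{2-\alpha}2\operatorname{dist}(Ax,\mathcal C)^2$. Any direction of recession $w$ satisfies $Pw=0$, $Aw\in\mathcal C^\infty$, and $\langle q,w\rangle\le0$. Assumption 3.1 forces $w=0$, so the function is bounded below by $c\|x\|-M$. Thus (5) yields

$$
\|Ts-\bar s\|^2\le\|s-\bar s\|^2-cV(s)+M,\qquad V(s):=\|e\|^2+\|\hat x\|+\langle y,z-A\bar x\rangle\geq0 .
$$

Taking expectations in (4) and summing, we obtain

$$
\mathbb E\|s^l-\bar s\|^2+c\sum_{j<l}\mathbb EV(s^j)\le M(1+l)\quad\text{for all }l\ge0.\tag{6}
$$

(i): This follows from (6).

(ii): By (3), the quantities $\|(x,z)\|$ and $\|A^Ty\|$ are at most $M(1+V(s))$. So is $S_{\mathcal C}(y)=\langle y,z-A\bar x\rangle+\langle A^Ty,\bar x\rangle$. Also $\|y\|=\operatorname{dist}(v,\mathcal C)\le\|s-\bar s\|$. By (6),

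$$
\mathbb E\max\big\{\|(x^J,z^J)\|,\ \|A^Ty^J\|,\ S_{\mathcal C}(y^J),\ \|y^J\|/\sqrt k\big\}\le M,
$$

and Markov's inequality applies.

(iii): For $h\in\mathcal B$ the bound follows from (6). Now let $h=(0,y')$ with $y'\in\mathcal Y_k$. Then

$$
\langle h,e(s)\rangle=\langle A^Ty',\hat x\rangle-\langle y',z\rangle\ge-\|\hat x\|-1,
$$

so $|\langle h,e(s)\rangle|\le\langle h,e(s)\rangle+2(1+V(s))$. The signed terms telescope:

$$
\alpha\sum_{j<2k}\mathbb E\langle h,e(s^j)\rangle=\mathbb E\langle h,s^{2k}-s^0\rangle\le Mk .
$$

Together with (6), this gives $\nu_k(h)\le M$. The triangle inequality completes the proof. $\square$

The next two propositions provide the matching lower bound. The first shows that the law of $s^J$ is almost invariant under translations that are short in the norm $\nu_k$. Translating a process by changing its noise is the idea behind shift Harnack inequalities [Wan14]. Here nonexpansiveness and the bound on $\nu_k$ control the error.

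**Proposition 5.1.** There is a constant $M_1\ge1$ with the following property. If $\nu_k(h)\le\mu\le1$, then there is a random vector $s'$, determined by $J$ and the noise, such that

$$
d_{\rm TV}(s',s^J)\le M_1\mu^{1/4},\qquad
\mathbb P\big(\|s'-s^J-h\|>\mu^{1/8}\|h\|\big)\le M_1\mu^{1/4}.
$$

*Proof.* Assume $h\ne0$, and let $l=\lceil\|h\|^2/\sqrt\mu\,\rceil$. Since $\|h\|^2\le\mu^2k$, we have $1\le l\le k$. Write $a_i=s^{J-l+i}$ for $0\le i\le l$, and define

$$
a'_0=a_0,\qquad a'_{i+1}=Ta'_i+\xi^{J-l+i}+h/l,\qquad s'=a'_l .
$$

Lemma A.1, applied conditionally on $J$ and $a_0$, shows that the laws of the paths $(a_i)$ and $(a'_i)$ are within

$$
M\|h\|/\sqrt l\le M\mu^{1/4}\tag{7}
$$

in total variation. This proves the first bound.

Put $D_i=a'_i-a_i-\frac ilh$. Then $D_0=0$ and $D_{i+1}=Ta'_i-Ta_i-\frac ilh$. Expanding the squares and using nonexpansiveness gives

$$
\|D_{i+1}\|^2\le\|D_i\|^2-2\alpha\tfrac il\langle h,e(a'_i)-e(a_i)\rangle .
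$$

Consequently,

$$
\|s'-s^J-h\|^2\le4(Z+Z'),\qquad Z:=\sum_{i=1}^{l-1}|\langle h,e(a_i)\rangle|,
$$

where $Z'$ is the same sum for the path $(a_i')$.

Each index $J-l+i$ is uniform on $k$ consecutive integers in $[0,2k-1]$. Hence $\mathbb EZ\le(l-1)\mu\le\sqrt\mu\,\|h\|^2$, and

$$
\mathbb P\big(Z>\tfrac18\mu^{1/4}\|h\|^2\big)\le8\mu^{1/4}.
$$

By (7), the same holds for $Z'$ with an additional $M\mu^{1/4}$. The second bound follows. $\square$

The error in Proposition 5.1 is Euclidean, while $\Omega_k$ may have widths of many different orders. An error that is small compared with a long axis can be large compared with a short one. The next proof handles this by using a separate step length for each axis.

**Proposition 5.2.** For all $\Lambda\ge1$,

$$
\mathbb P\big(s^J-\Lambda^{-1}\Omega_k\subseteq\Lambda\Omega_k\big)\ge1-M\Lambda^{-\beta}.
$$

*Proof.* By John's theorem [Joh48], there is an ellipsoid $\mathcal E$ centered at the origin with

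$$
\mathcal E\subseteq\Omega_k-\Omega_k\subseteq\sqrt p\,\mathcal E .
$$

Let $h_1,\dots,h_p$ be its orthogonal semi-axes, with $\|h_1\|\le\dots\le\|h_p\|$. Write $\zeta_j(a)=\langle a,h_j\rangle/\|h_j\|^2$ for the corresponding coordinates. By Lemma 5.1(iii), $\nu_k(h_i)\le M_0$ for a constant $M_0\ge1$.

Fix $\varepsilon\in\,]0,1[$. By Lemma 5.1(ii), we can take $\Lambda_0=M/\varepsilon\ge1$ so that $\Omega:=\Lambda_0\Omega_k$ contains $s^J$ with probability at least $1-\varepsilon$. The coordinates of two points of $\Omega$ differ by at most $R:=\Lambda_0\sqrt p$.

Set $\omega_p=1$, and define for $i=p,\dots,1$

$$
\mu_i=\min\{(\varepsilon/M_1)^4,(4p\omega_i)^{-8}\},\qquad t_i=\mu_i/M_0,\qquad\omega_{i-1}=4pR\,\omega_i/t_i .
$$

Then $\omega_1\ge\dots\ge\omega_p=1$. By induction, all $\omega_i$ and $1/t_i$ are at most $M\varepsilon^{-M}$, with $M$ independent of $\varepsilon$ and $k$.

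Apply Proposition 5.1 to each of the $2p$ vectors $\pm t_ih_i$, with $\mu=\mu_i$, and call the results $s'_{i,\pm}$. Each lies outside $\Omega$ with probability at most $2\varepsilon$. With probability at least $1-(6p+1)\varepsilon$, we therefore have $s^J\in\Omega$ and

$$
s'_{i,\pm}\in\Omega,\qquad\|s'_{i,\pm}-s^J\mp t_ih_i\|\le\mu_i^{1/8}t_i\|h_i\|\quad\text{for all }i\text{ and both signs}.\tag{8}
$$

We work on this event.

Let $f\in\mathbf R^p$ be nonzero and put $f_j=\langle f,h_j\rangle$. Choose $i$ to maximize $\omega_i|f_i|$, and let $a=s'_{i,\pm}-s^J$ with the sign of $f_i$. We estimate $\langle f,a\rangle=\sum_jf_j\zeta_j(a)$ in two parts.

- For $j\ge i$, the error in (8) contributes at most $\mu_i^{1/8}t_i$ to $\zeta_j(a)$, and $|f_j|\le\omega_i|f_i|$.
- For $j<i$, we have $|\zeta_j(a)|\le R$ and $|f_j|\le\omega_i|f_i|/\omega_{i-1}$.

It follows that

$$
\langle f,a\rangle\ge|f_i|\Big(t_i-p\,\omega_i\mu_i^{1/8}t_i-pR\frac{\omega_i}{\omega_{i-1}}\Big)\ge\tfrac12t_i|f_i| .
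$$

On the other hand, $S_{\mathcal E}(f)=(\sum_jf_j^2)^{1/2}\le\sqrt p\,\omega_i|f_i|$. With $c_\varepsilon=\min_it_i/(2\sqrt p\,\omega_i)$, we conclude that

$$
S_\Omega(f)\ge\langle f,s^J\rangle+c_\varepsilon S_{\mathcal E}(f)\quad\text{for all }f .
$$

Since $\Omega$ is closed and convex, $s^J+c_\varepsilon\mathcal E\subseteq\Omega$.

Finally, $-\Omega_k\subseteq\sqrt p\,\mathcal E$. The inclusion in the statement thus holds whenever $\Lambda\ge\max\{\Lambda_0,\sqrt p/c_\varepsilon\}$, and this threshold is at most $M\varepsilon^{-M}$. Solving for $\varepsilon$ proves the claim. $\square$

It remains to remove the random index.

**Lemma 5.2.** For every Borel set $\mathcal D\subseteq\mathbf R^p$,

$$
\mathbb P(s^k\in\mathcal D)\le M\,\mathbb P(s^J\in\mathcal D)^{1/3},
$$

where $M$ does not depend on $\mathcal D$.

*Proof.* The vector $s^{k+i}$ results from $k$ steps of (4) started at $s^i$. By Lemma A.2 and Lemma 5.1(i),

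$$
d_{\rm TV}(s^{k+i},s^k)\le M\,\mathbb E\|s^i-s^0\|/\sqrt k\le M\sqrt{i/k}.
$$

For $\eta\in\,]0,1]$, averaging over the integers $0\le i<\eta k$ gives

$$
\mathbb P(s^k\in\mathcal D)\le\eta^{-1}\mathbb P(s^J\in\mathcal D)+M\sqrt\eta .
$$

Take $\eta=\mathbb P(s^J\in\mathcal D)^{2/3}$, or let $\eta\to0$ if this probability is zero. $\square$

### 5.1 Certificates for the Minimal Face

We can now state the main result.

**Theorem 5.1.** Suppose that Assumptions 3.1 and 4.1 hold. There are $M,\beta>0$ such that, for every $k\ge1$ and $\Lambda\ge1$, the following holds with probability at least $1-M\Lambda^{-\beta}$. We have $\|(x^k,z^k)\|\le\Lambda$ and $y^k\in\Lambda\mathcal Y_k$, and simultaneously for all $z\in\mathcal C$,

$$
\Lambda^{-1}g_k(z)-\Lambda(1+\|z\|)\ \le\ \langle-y^k,z\rangle\ \le\ \Lambda g_k(z).\tag{9}
$$

*Proof.* By Lemma 5.1(ii), Proposition 5.2, and Lemma 5.2, with probability at least $1-M\Lambda^{-\beta}$ the first two claims hold and $s^k-\Lambda^{-1}\Omega_k\subseteq\Lambda\Omega_k$. The upper bound in (9) follows from $y^k\in\Lambda\mathcal Y_k$.

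For the lower bound, let $y\in\mathcal Y_k$ and $z\in\mathcal C$. The inner product of $(0,z)$ with any point of $\Omega_k$ is at most $\|z\|+1$. Applying this to $s^k-\Lambda^{-1}(0,y)\in\Lambda\Omega_k$ gives

$$
\langle z^k+y^k-\Lambda^{-1}y,z\rangle\le\Lambda(1+\|z\|).
$$

Hence $\langle-y^k,z\rangle\ge\Lambda^{-1}\langle-y,z\rangle-2\Lambda(1+\|z\|)$. Maximize over $y$ and rename $2\Lambda$ as $\Lambda$. $\square$

**Corollary 5.1** (Minimal face)**.** Under the same assumptions:

(i) $\langle y^k,z\rangle=O_{\mathbb P}(1)$ for every $z\in\mathcal F$.

(ii) $\langle-y^k,z\rangle\to\infty$ in probability, uniformly for $z$ in compact subsets of $\mathcal C\setminus\mathcal F$.

(iii) If $\mathcal C$ has nonempty interior, then $\|y^k\|=O_{\mathbb P}(1)$ when (1) is strictly feasible, and $\|y^k\|\asymp_{\mathbb P}\sqrt k$ otherwise.

*Proof.* Combine Theorem 5.1 with Proposition 3.1. $\square$

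**Remark 5.1.** By the Borel-Cantelli lemma, almost surely (9) holds for all large $k\in\{2,4,8,\dots\}$ with $\Lambda=(\log k)^{2/\beta}$.

### 5.2 Semidefinite Programs

Identify $\mathbf R^m$ with $\mathbf S^N$, and let $\mathcal C=b+\mathbf S^N_+$. Then $W^k:=-y^k$ is positive semidefinite, and

$$
-\mathcal Y_k=\{W\succeq0:\ \|A^TW\|\le1,\ \langle b,W\rangle\ge-1,\ \|W\|\le\sqrt k\}.
$$

Let $\bar W_k$ be the unique maximizer of $\det(I+W)$ over this set, which we call its *analytic center*.

Let $U$ be the range of a feasible slack $Ax-b$ of maximum rank $r$. The minimal face consists of the points $b+Z$ with $Z\succeq0$ and $\operatorname{ran}Z\subseteq U$.

A *facial reduction sequence* consists of matrices $H_1,\dots,H_d$ and subspaces $\mathbf R^N=U_0\supseteq\dots\supseteq U_d=U$ such that

$$
A^TH_j=0,\qquad\langle b,H_j\rangle=0,\qquad u^TH_ju\ge0\ \text{ on }U_{j-1},\qquad U_j=\{u\in U_{j-1}:u^TH_ju=0\}.
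$$

Every feasible problem has such a sequence [BW81, Stu00], and the least possible $d$ is the singularity degree.

**Theorem 5.2.** Suppose that Assumptions 3.1 and 4.1 hold with $\mathcal C=b+\mathbf S^N_+$.

(i) For every $k\ge1$ and $\Lambda\ge1$, with probability at least $1-M\Lambda^{-\beta}$,

$$
\Lambda^{-1}(I+\bar W_k)\preceq I+W^k\preceq\Lambda(I+\bar W_k).
$$

(ii) There are rational numbers $\frac12\ge\theta_1\ge\dots\ge\theta_N\ge0$, depending only on $A$ and $b$, such that $1+\lambda_i(W^k)\asymp_{\mathbb P}k^{\theta_i}$.

(iii) $\theta_i=0$ for $i>N-r$. For any facial reduction sequence, $\theta_i\ge2^{-j}$ whenever $i\le N-\dim U_j$.

(iv) With probability tending to one, exactly $N-r$ eigenvalues of $W^k$ exceed $\log k$. The span of the remaining eigenvectors converges to $U$ in probability.

*Proof.* (i): The optimality condition for $\bar W_k$ reads $\operatorname{tr}\big((I+\bar W_k)^{-1}(I+W)\big)\le N$ for all $W\in-\mathcal Y_k$. Therefore

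$$
I+W\preceq N(I+\bar W_k)\quad\text{for all }W\in-\mathcal Y_k .\tag{10}
$$

On the event of Theorem 5.1, this gives $I+W^k\preceq\Lambda N(I+\bar W_k)$.

For the other direction, apply (9) to $z=b+uu^T$ with $\|u\|=1$. We have $g_k(z)\ge u^T\bar W_ku-1$. For a feasible $\bar x$, we also have $\langle W^k,b\rangle\le\langle W^k,A\bar x\rangle\le\Lambda\|\bar x\|$. Hence $I+\bar W_k\preceq M\Lambda^2(I+W^k)$. Renaming $\Lambda$ and $\beta$ proves (i).

(ii): Regard $k$ as a real parameter. By the Tarski-Seidenberg theorem, $k\mapsto1+\lambda_i(\bar W_k)$ is semialgebraic. By Puiseux's theorem it is asymptotic to a positive multiple of $k^{\theta_i}$ for a rational $\theta_i$ [BCR98]. Its values lie in $[1,1+\sqrt k]$, so $\theta_i\in[0,\frac12]$. Now apply (i).

(iii): Let $Z=A\bar x-b\succeq0$ have range $U$. Then $\langle W,Z\rangle\le1+\|\bar x\|$ for $W\in-\mathcal Y_k$, so

$$
u^TWu\le M\|u\|^2\quad\text{for all }u\in U,\ W\in-\mathcal Y_k .\tag{11}
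$$

The Courant-Fischer theorem gives the first claim. The second follows in the same way from (10) and Lemma A.3.

(iv): The count follows from (ii) and (iii). Suppose that $0<r<N$, since otherwise nothing remains to prove. Let $\hat U^k$ be spanned by eigenvectors for the $r$ smallest eigenvalues. For unit vectors $u\in U$,

$$
\lambda_{N-r}(W^k)\operatorname{dist}(u,\hat U^k)^2\le u^TW^ku .
$$

The right-hand side is $O_{\mathbb P}(1)$ uniformly in $u$ by (11), while $\lambda_{N-r}(W^k)\to\infty$ in probability. $\square$

In particular, the growth exponents do not depend on the objective, the penalty parameters, or the noise covariance. The rule in (iv) requires no knowledge of the singularity degree.

### 5.3 Feasibility Tests

Consider the system $Ax-b\in\mathcal K$, where $\mathcal K$ is a closed convex cone with nonempty interior. We no longer assume feasibility. The system is *weakly feasible* if it is feasible but not strictly feasible. It is *strongly infeasible* if some $y\in\mathcal K^\circ$ satisfies $A^Ty=0$ and $\langle b,y\rangle<0$, and *weakly infeasible* if it is infeasible but no such $y$ exists.

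Using the standard homogenization, we form the problem

$$
\begin{array}{ll}\text{minimize}&\tfrac12\|x\|^2+\tfrac12\tau^2\\ \text{subject to}&(Ax-\tau b,\ \tau)\in\mathcal K\times\mathbf R_+ .\end{array}\tag{12}
$$

Its unique solution is the origin, so Assumption 3.1 always holds. Noiseless ADMM started at the origin stays there. Denote the dual iterate of Algorithm 1 by $(y^k,-\kappa^k)$, where $y^k\in\mathcal K^\circ$ and $\kappa^k\ge0$.

**Theorem 5.3.** Apply Algorithm 1 to (12) under Assumption 4.1.

(i) If the system is strictly feasible, then $\kappa^k=O_{\mathbb P}(1)$ and $\|y^k\|=O_{\mathbb P}(1)$.

(ii) If it is weakly feasible, then $\kappa^k=O_{\mathbb P}(1)$ and $\|y^k\|\asymp_{\mathbb P}\sqrt k$.

(iii) If it is weakly infeasible, then $\kappa^k\to\infty$ and $\kappa^k/\sqrt k\to0$ in probability.

(iv) If it is strongly infeasible, then $\kappa^k\asymp_{\mathbb P}\sqrt k$.

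In cases (iii) and (iv), $A^Ty^k/\kappa^k\to0$ and $\langle b,y^k\rangle/\kappa^k\to-1$ in probability.

*Proof.* For problem (12), $\mathcal Y_k$ consists of the pairs $(y,-\kappa)$ with $y\in\mathcal K^\circ$, $\kappa\ge0$, and

$$
\|A^Ty\|^2+(\langle b,y\rangle+\kappa)^2\le1,\qquad\|y\|^2+\kappa^2\le k .\tag{13}
$$

Let $m_k=g_k((0,1))$ be the largest value of $\kappa$ on this set. Then (9) gives

$$
\Lambda^{-1}m_k-2\Lambda\le\kappa^k\le\Lambda m_k .\tag{14}
$$

By (2), the point $(0,1)$ lies in the minimal face if and only if (12) has a feasible point with $\tau>0$, that is, if and only if the system is feasible. By Proposition 3.1, $m_k$ is bounded in that case and tends to infinity otherwise.

A certificate of strong infeasibility can be scaled to give $m_k\ge c\sqrt k$. Conversely, suppose that $m_k\ge c\sqrt k$ along a subsequence. Dividing the maximizers by $\sqrt k$ and passing to a limit point in (13) produces such a certificate. With (14), this proves all claims about $\kappa^k$.

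Problem (12) is strictly feasible if and only if the system is, so Corollary 5.1(iii) gives the claims about $\|y^k\|$. The final assertion follows from (13) and $(y^k,-\kappa^k)\in\Lambda\mathcal Y_k$. $\square$

**Remark 5.2.** The constants in these results are not known to the user, so the tests do not decide the four cases after finitely many iterations. Each iterate does give a deterministic guarantee: every solution of $Ax-b\in\mathcal K$ satisfies $\|A^Ty^k\|\,\|x\|\ge-\langle b,y^k\rangle$.

## 6 Examples

We compute the growth exponents exactly for two problems.

### 6.1 An SDP with Singularity Degree $d$

The following chain of constraints is of the kind used in [Stu00]. Let $N=d+1$, $b=0$, $P=I$, and $q=0$, and let

$$
\operatorname{ran}A=\{Z\in\mathbf S^N:\ Z_{11}=0,\ \ Z_{ii}=Z_{i-1,N}\text{ for }i=2,\dots,d\}.
$$

Write $E_{ij}$ for the matrix units. The null space of $A^T$ is spanned by

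$$
H_1=E_{11},\qquad H_i=E_{ii}-\tfrac12(E_{i-1,N}+E_{N,i-1}),\quad i=2,\dots,d .
$$

These matrices form a facial reduction sequence in which $U_j$ is spanned by the last $N-j$ coordinate vectors. Theorem 5.2(iii) gives $\theta_i\ge2^{-i}$ for $i\le d$, and $\theta_N=0$.

Every $W\in-\mathcal Y_k$ is within a bounded distance of the span of the $H_i$. Hence $W_{NN}\le M$, and $W_{ii}\le2|W_{i-1,N}|+M$ for $2\le i\le d$. Positive semidefiniteness gives $W_{i-1,N}^2\le MW_{i-1,i-1}$. Starting from $W_{11}\le\sqrt k$, we obtain $W_{ii}\le Mk^{2^{-i}}$ for $i\le d$. Therefore $\lambda_i(W)\le\sum_{j\ge i}W_{jj}\le Mk^{2^{-i}}$, and

$$
\lambda_i(W^k)\asymp_{\mathbb P}k^{2^{-i}},\qquad i=1,\dots,d .
$$

The $d$ facial reduction steps thus appear in a single iterate, at the scales $k^{1/2},k^{1/4},\dots,k^{2^{-d}}$. The bounds in Theorem 5.2(iii) are all attained.

### 6.2 A Weakly Infeasible SDP

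The system

$$
\begin{bmatrix}x_1&1&0\\1&x_2&0\\0&0&-x_1\end{bmatrix}\succeq0
$$

is the example from [Ram97] for which [BGSB19, §6.3] shows that the successive differences converge to zero. With $W=-y$, the first condition in (13) becomes

$$
(W_{11}-W_{33})^2+W_{22}^2+(2W_{12}+\kappa)^2\le1 .
$$

Since $W_{12}^2\le W_{11}W_{22}\le\sqrt k$, we have $m_k\le1+2k^{1/4}$. Conversely, (13) is satisfied by

$$
W=\frac14\begin{bmatrix}\sqrt k&-k^{1/4}&0\\-k^{1/4}&1&0\\0&0&\sqrt k\end{bmatrix}\succeq0,\qquad\kappa=\tfrac12k^{1/4}.
$$

By (14), $\kappa^k\asymp_{\mathbb P}k^{1/4}$. This rate separates the system from all feasible and all strongly infeasible ones. The vector $y^k/\kappa^k$ satisfies the conditions for an infeasibility certificate up to an error $O_{\mathbb P}(k^{-1/4})$.

## 7 Conclusions

Persistent Gaussian noise in the data preserves the infeasibility certificates of ADMM in averaged form, and adds information that the noiseless iterates can lack entirely. For problems with a nonempty bounded solution set, the dual iterate identifies the minimal face in a single run, and its growth is determined by the sets $\mathcal Y_k$. The identification can be slow when the singularity degree is large, as Section 6.1 shows. We have not treated non-Gaussian noise or unbounded solution sets, and we do not know whether the rescaled iterates have a limit law.

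## Appendix A Supporting Results

**Lemma A.1.** Let $\xi^0,\dots,\xi^{l-1}$ be independent with law $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$. Let $u^j$ be a Borel function of $\xi^0,\dots,\xi^{j-1}$ with $\|u^j\|\le t$. Then

$$
d_{\rm TV}\big((\xi^j+u^j)_{j<l},(\xi^j)_{j<l}\big)\le\tfrac12t\sqrt{l/\lambda_{\min}(\Sigma)} .
$$

*Proof.* The first $j$ shifted vectors determine $\xi^0,\dots,\xi^{j-1}$, so the conditional law of the next one is $\mathcal N(u^j,\Sigma)$. By the chain rule, the relative entropy of the shifted sequence with respect to the original one is at most $lt^2/(2\lambda_{\min}(\Sigma))$. Apply Pinsker's inequality. $\square$

The next lemma is a form of privacy amplification by iteration [FMTT18]. We include the short proof.

**Lemma A.2.** The laws obtained from $k\ge1$ steps of (4), started at $a$ and at $a'$, are within $M\|a-a'\|/\sqrt k$ in total variation.

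*Proof.* Let $a_0=a$ and $a'_0=a'$, and for $j<k$ put

$$
a_{j+1}=Ta_j+\xi^j,\qquad a'_{j+1}=Ta'_j+\xi^j+u^j,\qquad u^j=\frac{Ta_j-Ta'_j}{k-j}.
$$

By nonexpansiveness and induction, $\|a'_j-a_j\|\le(1-j/k)\|a-a'\|$. Hence $a'_k=a_k$ and $\|u^j\|\le\|a-a'\|/k$. Apply Lemma A.1. $\square$

The last lemma is a dual form of the estimate behind the error bound in [Stu00].

**Lemma A.3.** Given a facial reduction sequence, let $Q_j$ be the orthogonal projector onto $U_{j-1}\cap U_j^\perp$. For every $k\ge1$ there is a $W\in-\mathcal Y_k$ with $W\succeq c\sum_{j=1}^dk^{2^{-j}}Q_j$.

*Proof.* Assume $d\ge1$. For a unit vector $u$, put $u_j=\|Q_ju\|$. Splitting $u$ along $U_{j-1}$ and its orthogonal complement shows that there are $a,L>0$, independent of $u$, with

$$
u^TH_ju\ge a\,u_j^2-L\Big(\sum_{i<j}u_i^2\Big)^{1/2},\qquad j=1,\dots,d .
$$

Let $t_j=\gamma k^{2^{-j}}$ with $\gamma=2a/(d^2L^2)$. Then $t_j^2\le\gamma t_i$ for $i<j$, and so

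$$
t_jL\Big(\sum_{i<j}u_i^2\Big)^{1/2}\le\frac1d+\frac{dL^2t_j^2}4\sum_{i<j}u_i^2\le\frac1d+\frac a{2d}\sum_{i<j}t_iu_i^2 .
$$

Summing over $j$ gives

$$
W':=I+\sum_jt_jH_j\succeq\frac a2\sum_jt_jQ_j\succeq0 .
$$

Moreover, $A^TW'=A^TI$, $\langle b,W'\rangle=\operatorname{tr}b$, and $\|W'\|\le M\sqrt k$. A fixed positive multiple of $W'$ therefore lies in $-\mathcal Y_k$. $\square$
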